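# The Noise Floor of a Noise-Aware Trust-Region Method That Stores Its Incumbent Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larson, Menickelly, and Shi proposed a noise-aware derivative-free trust-region method that reuses function values, including the value at the incumbent. We determine, up to constants, the smallest gradient norm that it can guarantee when its acceptance tolerance is tuned and the dimension and other parameters are fixed. Over their class of subexponential oracles with parameters $(\epsilon_f,c)$, this noise floor is $\Theta(\sqrt{\epsilon_f+c^{-1}\log c})$ for small noise. The floor $O(\sqrt{\epsilon_f+1/c})$ stated in their paper therefore fails for the algorithm as written. We then characterize the floor for every i.i.d. noise law with finite mean absolute error $\sigma$. Here we assume that values other than the incumbent's are reused a bounded number of times, and that the tolerance is at least $\sigma$ and must also work without noise. As $\sigma\to0$, the floor has order $\sqrt\sigma$ exactly when the lower tail of the noise passes an integral test, which Gaussian noise does. It has order $\sqrt{\sigma\log\log(1/\sigma)}$ for Laplace noise and $\sigma^{\omega/(2\omega+2)}$ for a power tail of index $\omega>1$. Bounded reuse together with occasional re-evaluation of the incumbent restores the stated guarantee.

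## 1 Introduction

The classical optimizer in a variational quantum algorithm sees its objective only through noisy and expensive evaluations. Model-based trust-region methods suit this setting because they recycle evaluations. Larson, Menickelly, and Shi [1] made such a method noise-aware by adding a tolerance $\tau$ to the acceptance test and keeping the sampling radius at least of order $\sqrt\tau$.

They state that the method finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations, provided $\epsilon$ exceeds a noise floor. The stated floor has order $\sqrt{\epsilon_f}$ for errors bounded by $\epsilon_f$ [1, Theorem 5]. It has order $\sqrt{\epsilon_f+1/c}$ for errors whose tail beyond $\epsilon_f$ decays at exponential rate $c$ [1, Theorem 6].

One recycled value is special. The value stored for the incumbent was selected for being low. If its error is unusually negative, it causes a long run of rejections, and each rejection shrinks the trust region. We ask how much accuracy this costs.

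### 1.1 Existing Results

Relaxed acceptance tests were analyzed by Cao, Berahas, and Scheinberg [2] and by Sun and Nocedal [3]. The subexponential guarantee in [1] is deduced from [2], whose algorithm evaluates the incumbent afresh in every iteration. Analyses of this kind have since been extended to heavier tails [4, 5]. Chaudhry, Scheinberg, and Sun [6] analyze interpolation methods that reuse values under deterministically bounded noise. To our knowledge, the floor has not been determined for a stored incumbent value and unbounded noise.

The selection effect itself is known. Arnold and Beyer [7] showed that an overvalued parent lowers the success rate of an evolution strategy, and they discussed the consequences for step-size control. With a constant tolerance and a flat objective, the accepted values are the $\delta$-exceedance records of [8]. Park, Szendro, Neidhart, and Krug [9] and Park and Krug [10] studied whether these records grow, and they found a phase transition for exponential tails. Our question concerns the waiting times between records, with thresholds chosen adaptively by the optimizer.

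### 1.2 Our Contribution

We attach to each noise law a *critical tolerance* $h_n$. Roughly, it is the tolerance at which a typical stored value causes half a rejection on average, when each count is capped at $n$. Our main result, Theorem 3, shows that the noise floor is determined up to constants by
$$\epsilon^2\asymp h_{1/\epsilon^2}.$$
It holds for every integrable i.i.d. law, with constants independent of the law. It assumes bounded reuse of values other than the incumbent's. The tolerance must be at least $\sigma$ and must also work when the noise is absent. Scaling a fixed law so that $\sigma\to0$ gives the following floors.

| Noise law | Order of the floor |
|---|---|
| bounded or Gaussian | $\sqrt\sigma$ |
| Laplace | $\sqrt{\sigma\log\log(1/\sigma)}$ |
| lower power tail of index $\omega>1$ | $\sigma^{\omega/(2\omega+2)}$ |

The lower bounds allow infinitely many iterations.

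Three further results need no restriction on reuse.

- Under Laplace noise, no parameter choice guarantees any accuracy independently of the initial optimality gap (Corollary 1). This is a counterexample to [1, Theorem 6].
- The worst-case floor over the subexponential class of [1] has order $\sqrt{\epsilon_f+c^{-1}\log c}$ (Theorem 4).
- Under Laplace noise, with a fixed tolerance and bounded steps, no radius rule achieves an iteration count linear in the initial gap (Theorem 5).

Theorem 2(c) gives a small modification that does achieve the guarantee stated in [1].

### 1.3 Paper Organization

Section 2 describes the noise and the algorithm. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 combines them and treats other radius rules. Section 6 discusses limitations.

## 2 Setting

We minimize $f:\mathbb R^d\to\mathbb R$ from a starting point $\theta_0$. Let $\mathcal F$ be the class of functions with $L$-Lipschitz gradient and $f(\theta_0)-\inf f\le\Gamma$. A point is *$\epsilon$-stationary* if its gradient norm is at most $\epsilon$.

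### 2.1 A Noise Model

**Definition 1.** The $i$th evaluation returns the true value plus an error $e_i$.

- The oracle is *exact* if every $e_i=0$.
- It is *i.i.d.* if each $e_i$ is independent of the past and has a fixed law with $\sigma=\mathbb E|e_i|\in(0,\infty)$.
- Following [1], it is of *Type 2* with parameters $(\epsilon_f,c)$ if, conditionally on the past, $\mathbb P(|e_i|>t)\le\exp(c(\epsilon_f-t))$ for all $t\ge0$.

For an i.i.d. oracle, let $Z$ have the law of $-e_i$, so that a large $Z$ is an optimistic evaluation. Put
$$S(y)=\mathbb P(Z\ge y),\qquad R(y)=\frac1{S(y)}-1\in[0,\infty].$$
Thus $R(y)$ is the expected number of failed draws before one reaches $y$. Markov's inequality gives, for $t>1$,
$$S(t\sigma)\le 1/t,\qquad R(-t\sigma)\le 1/(t-1).\tag{1}$$

**Definition 2.** For real $n\ge1$, let
$$W_n(h)=\mathbb E\min\{n,R(Z-h)\},\qquad h_n=\inf\{h\ge\sigma: W_n(h)\le1/2\}.$$

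The function $W_n(h)$ is nondecreasing in $n$ and decreases to zero as $h\to\infty$. Hence $h_n$ is finite and nondecreasing in $n$. Multiplying the noise by a positive constant multiplies $h_n$ by that constant.

**Proposition 1.**

(a) We have $\sup_n h_n<\infty$ if and only if
$$\mathbb E\big[1/S(Z-h)\big]<\infty\quad\text{for some }h.\tag{2}$$
Bounded and Gaussian laws satisfy (2).

(b) For centered Laplace noise, $h_n=\sigma(\log\log n+O(1))$ as $n\to\infty$.

(c) If $S(y)\sim Ay^{-\omega}$ as $y\to\infty$, with $A>0$ and $\omega>1$, then $h_n\asymp n^{1/\omega}$.

*Proof.* (a) Under (2), dominated convergence gives $\mathbb E R(Z-h)\to0$ as $h\to\infty$, which bounds $h_n$. Conversely, if $h>\sup_nh_n$, then monotone convergence gives $\mathbb ER(Z-h)\le1/2$. For a bounded law, $S(Z-h)=1$ when $h$ is large. For the standard Gaussian and $h>0$, the density at $z$ divided by $S(z-h)$ is $O(ze^{-hz})$ as $z\to\infty$.

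(b) Take $\sigma=1$. Then $e^y/2\le R(y)\le2e^y$ for all $y$. So for $h\ge0$, $W_n(h)$ is within a factor of two of
$$\mathbb E\min\{n,e^{Z-h}\}=e^{-h}\Big(\frac34+\frac{h+\log n}2\Big).$$

(c) With $y=(4An)^{1/\omega}$, we have $W_n(2y)\le R(-y)+nS(y)\to1/4$. With $y=(An)^{1/\omega}$ and fixed $t\in(0,1)$, we have
$$W_n(ty)\ge S(y)\min\{n,R((1-t)y)\}\to(1-t)^\omega.$$
This limit exceeds $1/2$ for small $t$. ∎

### 2.2 A Trust-Region Framework with Stored Values

The minimum Frobenius norm quadratic interpolant of data $y_i$ on a poised set is $\sum_i y_i\ell_i$, where the $\ell_i$ are the Lagrange polynomials. It reproduces affine functions. The set is *$\Lambda$-poised* in a ball if every $|\ell_i|\le\Lambda$ there [11]. Let $q=(d+1)(d+2)/2$.

**Algorithm 1.** Choose $\tau>0$, $0<\Delta_0\le\Delta_{\max}$, $\eta_1,\eta_2,\gamma\in(0,1)$, $\kappa_{\rm fcd}\in(0,1]$, and $c_s,\Lambda\ge1$. Evaluate $\theta_0$ and store the result as $v_0$. For $k=0,1,\dots$:

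1. Set $\bar\Delta_k=\max\{\Delta_k,\sqrt{\tau/L}\}$. Choose a set $\mathcal X_k\ni\theta_k$ of at most $q$ points in $\mathcal B(\theta_k,c_s\bar\Delta_k)$ that is $\Lambda$-poised in $\mathcal B(\theta_k,\bar\Delta_k)$.
2. Interpolate $v_k$ at $\theta_k$, and stored or new evaluations at the other points, to obtain $m_k(s)=v_k+g_k^\top s+\frac12s^\top H_ks$.
3. Choose $s_k$ with $\|s_k\|\le\Delta_k$ and
$$P_k:=m_k(0)-m_k(s_k)\ge\frac{\kappa_{\rm fcd}}2\|g_k\|\min\Big\{\frac{\|g_k\|}{\|H_k\|},\Delta_k\Big\}.\tag{3}$$
Take $s_k=0$ if the model is constant.
4. Evaluate $\theta_k+s_k$, obtaining $v_k^+$. If $v_k-v_k^++\tau\ge\eta_1P_k$, *accept* and set $(\theta_{k+1},v_{k+1})=(\theta_k+s_k,v_k^+)$. Otherwise *reject* and keep $(\theta_k,v_k)$.
5. If the step is accepted and $\|g_k\|\ge\eta_2\Delta_k$, call the iteration *expanding* and set $\Delta_{k+1}=\min\{\Delta_k/\gamma,\Delta_{\max}\}$. Otherwise set $\Delta_{k+1}=\gamma\Delta_k$.

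This is [1, Algorithm 3] with $\tau=r\tilde\epsilon_f$ and Lipschitz estimate $L$. We have cleared the denominator in the ratio test and fixed a convention for constant models. The rules for choosing $\mathcal X_k$ and $s_k$ are left free and may be randomized. Our bounds hold for all such rules.

Some results use the following restriction, which [1] does not impose.

**Assumption 1 (bounded reuse).** There is an integer $M\ge1$ such that each evaluation enters at most $M$ models while it is not the incumbent value.

**Definition 3.** A tolerance $\tau$ *attains* $\epsilon$ for an oracle if, for every $f\in\mathcal F$, some iterate is $\epsilon$-stationary with probability at least $1/2$.

- The *noise floor* $\epsilon^*$ of an i.i.d. law is the infimum of the $\epsilon$ that a single $\tau\ge\sigma$ attains both for that law and for the exact oracle.
- The floor $\epsilon^*(\epsilon_f,c)$ is the infimum of the $\epsilon$ that a single $\tau\ge2\epsilon_f$ attains for all Type 2 oracles with these parameters.

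The exact oracle is itself of Type 2. Its only role in the first definition is to exclude tolerances much larger than $\epsilon^2$, through Lemma 2.

Constants $C,C',C_0,\dots$ may depend on $d,L,c_s,\Lambda,\eta_1,\eta_2,\gamma,\kappa_{\rm fcd}$, and $M$. In Section 5.1 they may also depend on $\Gamma$, $\Delta_0$, and the failure probability $\delta$. They never depend on $\tau$, $\epsilon$, or the noise law.

### 2.3 Preliminary Analysis

Let $E_k$ be the largest absolute error among the values used in $m_k$, and put $w_k=1+E_k/\tau$ and $K=4q\Lambda c_s^2$. The following estimates are of a standard kind [1, 11].

**Lemma 1.**

(a) If $\nabla f$ is $L$-Lipschitz, then $\|g_k-\nabla f(\theta_k)\|\le KLw_k\bar\Delta_k$ and $\|H_k\|\le KLw_k$.

(b) If $f$ is $G$-Lipschitz, then $\|g_k\|\le K(G+E_k/\Delta_k)$.

(c) Every point of $\mathcal X_k\setminus\{\theta_k\}$ is at distance at least $\bar\Delta_k/(3\Lambda)$ from $\theta_k$.

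*Proof.* Suppose a quadratic $p$ satisfies $|p(s)|\le\mu$ for $\|s\|\le\bar\Delta_k$. Considering $p(s)-p(-s)$ and $p(s)+p(-s)-2p(0)$ gives
$$\|\nabla p(0)\|\le\mu/\bar\Delta_k,\qquad\|\nabla^2p\|\le4\mu/\bar\Delta_k^2.$$

For (a), let $p$ be $m_k$ minus the affine Taylor polynomial of $f$ at $\theta_k$. Its Lagrange expansion allows $\mu=q\Lambda(Lc_s^2\bar\Delta_k^2/2+E_k)$. This is at most $KLw_k\bar\Delta_k^2/4$, because $\tau\le L\bar\Delta_k^2$.

For (b), take $p=m_k-f(\theta_k)$ and $\mu=q\Lambda(Gc_s\bar\Delta_k+E_k)$.

For (c), consider a point at distance $t\bar\Delta_k$ with $0<t\le1$. Its Lagrange polynomial vanishes at $\theta_k$, so $1\le\Lambda t+2\Lambda t^2\le3\Lambda t$. ∎

Write
$$v_k=f(\theta_k)-Y_k,\qquad v_k^+=f(\theta_k+s_k)-Z_k,\qquad D_k=f(\theta_k)-f(\theta_k+s_k).$$
Then step $k$ is accepted exactly when
$$Z_k\ge b_k:=Y_k-\tau-D_k+\eta_1P_k.\tag{4}$$
Let $\mathcal G_k$ be the history just before the trial evaluation. The threshold $b_k$ is $\mathcal G_k$-measurable. For an i.i.d. oracle, $Z_k$ is a copy of $Z$ independent of $\mathcal G_k$. If $f$ is $G$-Lipschitz, then $P_k\ge0$ gives
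$$b_k\ge Y_k-\tau-G\Delta_k.\tag{5}$$

## 3 Lower Bounds

### 3.1 Large Tolerances

A large tolerance forces a large sampling radius, which can hide a gradient.

**Lemma 2.** There is a constant $C_2$ such that no $\tau$ with $\min\{\tau,\Gamma\}>C_2\epsilon^2$ attains $\epsilon$ for the exact oracle.

*Proof.* Choose $a_0\in(0,1]$ so that $\chi(x)=a_0x_1(1-\|x\|^2)_+^3$ has a $1$-Lipschitz gradient. Let
$$\varrho=\frac{\sqrt{\min\{\tau,\Gamma\}/L}}{3\Lambda},\qquad f(\theta)=L\varrho^2\chi\Big(\frac{\theta-\theta_0}{\varrho}\Big).$$
Then $f\in\mathcal F$. While $\theta_k=\theta_0$, Lemma 1(c) shows that $f$ vanishes on $\mathcal X_k$, so $s_k=0$. The iterate therefore never moves. Since $\|\nabla f(\theta_0)\|=a_0L\varrho$, we may take $C_2=9\Lambda^2/(a_0^2L)$. ∎

### 3.2 Small Tolerances

Let $A_k$ be the number of accepted steps before iteration $k$. The next lemma is the core of the lower bound. It constructs a potential that converts an optimistic stored value into future rejections, however the thresholds are chosen subject to (5).

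**Lemma 3.** Let the oracle be i.i.d. and let $f$ be $G$-Lipschitz. Suppose that $n\ge1$, $\Delta^*>0$, and $u$ satisfy
$$u\ge\max\{40\sigma,\ \tau+G\Delta^*/\gamma\},\qquad W_n(256u)>1/2.$$
Let $J_k=\#\{j<k:\Delta_j>\Delta^*\}$. Then for every $x\ge0$, with probability at least $1-e^{-x}$,
$$A_k\le k/8+12J_k+9n(1+x)\quad\text{for all }k.$$

*Proof.* **The potential.** Put $\beta=1/32$ and $\psi=\min\{n,R\}$, and note that $S\psi\le1$. Define
$$V_0(y)=\beta\sum_{j=1}^{256}\psi(y-ju),\qquad V=\frac{4V_0}{\mathbb EV_0(Z)}.$$
Since $\mathbb EV_0(Z)\ge8W_n(256u)>4$, the normalizing factor is less than one. So $V$ is nondecreasing, and
$$0\le V\le8n,\qquad\mathbb EV(Z)=4,\qquad V(b+u)-V(b)\le\beta\psi(b),\tag{6}$$
where the last inequality follows by telescoping.

If $S(b)\ge\beta$, then $b\le32\sigma$ by (1). Hence $b-u\le-8\sigma$, and (1) gives $V(b)\le8/7$. Conditioning on $Z\ge b$ cannot decrease the mean of $V(Z)$, so
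$$\mathbb E[V(Z)-V(b)\mid Z\ge b]\ge2\quad\text{whenever }S(b)\ge\beta.\tag{7}$$

Set $U_0=0$. After a rejection, set $U_{k+1}=U_k$. After an acceptance, set $U_{k+1}=V(Z_k)$ if $\Delta_k\le\Delta^*$, and $U_{k+1}=0$ otherwise. If $U_k\ne0$, then $U_k=V(Y_k)$. In that case also $\Delta_k\le\Delta^*/\gamma$, because the radius has only decreased since the last acceptance. By (5), in all cases
$$U_k\le V(b_k+u).\tag{8}$$

**One step.** Let $X=(A_{k+1}-U_{k+1})-(A_k-U_k)$, which is zero on a rejection. Put $\lambda=1/(9n)$, $b=b_k$, and $\zeta=\mathbb E[e^{\lambda X}\mid\mathcal G_k]-1$. We use $e^t\le1+2t$ and $e^{-t}\le1-t/2$ for $t\in[0,1]$.

*Case 1: $\Delta_k>\Delta^*$.* On acceptance, $X\le1+V(b+u)\le9n$. Since $S(b)V(b)\le\mathbb EV(Z)=4$,
$$\zeta\le2\lambda S(b)\big(1+V(b)+\beta\psi(b)\big)\le12\lambda.$$

*Case 2: $\Delta_k\le\Delta^*$ and $S(b)<\beta$.* On acceptance, (6) and (8) give
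$$X\le1+\beta\psi(b)-\big(V(Z_k)-V(b)\big),\tag{9}$$
and the subtracted term lies in $[0,8n]$. Dropping it yields $\zeta\le2\lambda S(b)(1+\beta\psi(b))\le4\beta\lambda$.

*Case 3: $\Delta_k\le\Delta^*$ and $S(b)\ge\beta$.* Inequality (9) holds again. By (7),
$$\mathbb E\big[e^{-\lambda(V(Z)-V(b))}\mid Z\ge b\big]\le1-\lambda\le e^{-\lambda}.$$
Hence $\zeta\le S(b)(e^{\lambda\beta\psi(b)}-1)\le2\beta\lambda$.

**Conclusion.** Since $4\beta=1/8$, the process $\exp(\lambda(A_k-U_k-k/8-12J_k))$ is a nonnegative supermartingale starting at one. By Ville's inequality, it exceeds $e^x$ at some time with probability at most $e^{-x}$. Finally, $U_k\le8n$. ∎

We now show that the iterates travel only a bounded distance.

**Theorem 1.** There are constants $C_0$ and $C$ with the following property. Let the oracle be i.i.d., let $f$ be $G$-Lipschitz, and let $\delta\in(0,1)$ and $n\ge1$. Define $\Delta^*$ in any one of three ways:

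(a) $\Delta^*=\Delta_{\max}$;

(b) $\Delta^*=C_0(G+\sqrt{\bar e})$, if $|Z|\le\bar e$ almost surely;

(c) $\Delta^*=C_0(G+\sqrt{\sigma/\delta})$, if Assumption 1 holds.

If
$$h_n>256\max\{40\sigma,\ \tau+G\Delta^*/\gamma\},\tag{10}$$
then, with probability at least $1-\delta$,
$$\sum_{k=0}^\infty\Delta_k\le C\big(\Delta_0+n\Delta^*\log(2e/\delta)\big).\tag{11}$$

*Proof.* Let $\Sigma_k=\sum_{j<k}\Delta_j\mathbf 1\{\Delta_j>\Delta^*\}$. We first show that, with probability at least $1-\delta/2$,
$$\Sigma_k\le\frac{\Delta_0}{1-\gamma}+\frac{k\Delta^*}{96}\quad\text{for all }k.\tag{12}$$
In case (a), $\Sigma_k=0$.

In cases (b) and (c), we use that the radius decreases geometrically between expanding iterations. This gives
$$\Sigma_k\le\frac1{1-\gamma}\Big(\Delta_0+\frac1\gamma{\sum_j}'\Delta_j\Big),$$
where the primed sum runs over expanding iterations $j<k$ with $\Delta_j>\gamma\Delta^*$. Take $C_0\ge2K/(\gamma\eta_2)$. For these $j$, Lemma 1(b) gives
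$$\eta_2\Delta_j\le\|g_j\|\le\eta_2\Delta_j/2+KE_j/\Delta_j,$$
so $\Delta_j\le2KE_j/(\eta_2\gamma\Delta^*)$. Consequently,
$$\Sigma_k\le\frac{\Delta_0}{1-\gamma}+\frac{C'}{\Delta^*}\sum_{j<k,\ j\text{ accepted}}E_j,$$
with $C'$ independent of $C_0$.

In case (b), the last sum is at most $k\bar e$. In case (c), each evaluation enters the model in at most $M+1$ accepted iterations, so the sum is at most $(M+1)\sum_{i\le(q+2)k}|e_i|$. The maximal inequality for i.i.d. averages (Doob's inequality for reverse martingales) gives
$$\mathbb P\Big(\sup_{l\ge1}\frac1l\sum_{i\le l}|e_i|>\frac{2\sigma}\delta\Big)\le\frac\delta2.$$
In both cases (12) follows once $C_0$ is large.

Now apply Lemma 3 with $x=\log(2/\delta)$ and with $u$ equal to the maximum in (10). This is allowed because $\sigma\le256u<h_n$. Since $J_k\le\Sigma_k/\Delta^*$, with probability at least $1-\delta$ we have both (12) and
$$A_k\le\frac k4+N\ \text{ for all }k,\qquad N=9n\log\frac{2e}\delta+\frac{12\Delta_0}{(1-\gamma)\Delta^*}.$$
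It follows that $\Delta_k\le\Delta_0\gamma^{k-2A_k}\le\Delta_0\gamma^{k/2-2N}$.

Put $k_1=\lceil4N\rceil$. The radii with $k\ge k_1$ sum to at most $\Delta_0/(1-\sqrt\gamma)$. The earlier ones sum to at most $k_1\Delta^*+\Sigma_{k_1}$. This proves (11). ∎

The hard objective is a Huber function. Given $G$ and $\Gamma$, place $\theta^*$ at distance $\Gamma/G$ from $\theta_0$ and let
$$f_G(\theta)=\begin{cases}\frac L2\|\theta-\theta^*\|^2,&\|\theta-\theta^*\|\le G/L,\\[2pt] G\|\theta-\theta^*\|-\frac{G^2}{2L},&\text{otherwise.}\end{cases}$$
This function is convex and $G$-Lipschitz, and it belongs to $\mathcal F$. Moreover,
$$\sum_k\Delta_k\le\frac\Gamma G-\frac GL\quad\Longrightarrow\quad\|\nabla f_G(\theta_k)\|=G\ \text{ for all }k.\tag{13}$$

**Corollary 1.** Suppose an i.i.d. law violates (2), as the Laplace law does. Fix any parameters of Algorithm 1, any $\epsilon>0$, and any $\delta\in(0,1)$. If $\Gamma$ is large enough, then with probability at least $1-\delta$ no iterate on $f_{2\epsilon}$ is $\epsilon$-stationary.

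*Proof.* By Proposition 1, condition (10) holds in case (a) for some $n$. The bound (11) does not depend on $\Gamma$, so (13) applies for large $\Gamma$. ∎

**Remark 1.** Laplace noise with $\sigma=1/c$ is of Type 2 for every $\epsilon_f\ge0$. The threshold in [1, Theorem 6] depends on the model and noise constants but not on $\Gamma$, so Corollary 1 contradicts that theorem. The corollary uses nothing about the models except $P_k\ge0$. The deduction of [1, Theorem 6] from [2] needs the tail bound to hold conditionally on the past, and a stored error does not satisfy this.

## 4 Upper Bounds

Throughout this section, $f\in\mathcal F$ and $T$ is an integer, with
$$C_1\sqrt\tau\le\epsilon\le\Delta_0,\qquad T\ge C_1\big(\Gamma/\epsilon^2+\log(2\Delta_0/\epsilon)\big).\tag{14}$$
Here $C_1$ is a sufficiently large constant. Put
$$a=\min\Big\{\gamma,\ \frac14,\ \frac{(1-\eta_1)\kappa_{\rm fcd}}{16KL}\Big\},\qquad\Delta^\circ=a\epsilon.$$
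We take $C_1$ large enough that $\sqrt{\tau/L}\le\Delta^\circ$.

Call iteration $k$ *small* if $\Delta_k\le\Delta^\circ$, and *fair* if $D_k-\eta_1P_k\ge-\tau/2$. By (4),
$$\text{a fair iteration is accepted whenever }Z_k\ge Y_k-\tau/2.\tag{15}$$

**Lemma 4.** Suppose $\|\nabla f(\theta_k)\|>\epsilon$.

(a) If $w_k\bar\Delta_k\le2\Delta^\circ$, then the iteration is fair and $\|g_k\|\ge\eta_2\Delta_k$.

(b) If $\Delta_k\le\Delta^\circ/(2Kw_k^2)$, then the iteration is fair.

*Proof.* Lemma 1(a) and Taylor's theorem give
$$|D_k-P_k|\le2KLw_k\bar\Delta_k\Delta_k.\tag{16}$$

(a) Lemma 1(a) gives $\|g_k\|\ge\epsilon/2\ge\max\{\|H_k\|,\eta_2\}\Delta_k$. Hence $P_k\ge\kappa_{\rm fcd}\epsilon\Delta_k/4$ by (3). Now (16) gives $|D_k-P_k|\le4KLa\epsilon\Delta_k\le(1-\eta_1)P_k$.

(b) By (a), we may assume $w_k\bar\Delta_k>2\Delta^\circ$. Then $\bar\Delta_k\ne\Delta_k$, so $\bar\Delta_k=\sqrt{\tau/L}$. Also $\Delta_k\le\bar\Delta_k/(4Kw_k)$. So (16) gives $|D_k-P_k|\le\tau/2$, which suffices because $P_k\ge0$. ∎

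Define three quantities over the first $T$ iterations:

- $F$ is the number of fair iterations that are rejected.
- $Q$ is the number of iterations with $\|\nabla f(\theta_k)\|>\epsilon$ and $E_k>\tau$ that are either accepted, or small and not fair.
- $\Xi$ is the sum of the absolute errors of all evaluations, of which there are at most $(q+2)T$.

The next lemma adapts the usual count of radius increases and decreases, as in [2].

**Lemma 5.** If $F\le T/8$, $Q\le T/8$, and $\Xi\le(q+2)T\tau$, then some $\theta_k$ with $k<T$ is $\epsilon$-stationary. Under Assumption 1, we also have $Q\le C\Xi/\tau$. Both statements remain true if, after some rejections, the incumbent value is replaced by a new evaluation.

*Proof.* Suppose no $\theta_k$ with $k<T$ is $\epsilon$-stationary. Let $\nu_k=\lceil\log_{1/\gamma}(\Delta_k/\Delta^\circ)\rceil$. For large $C_1$ we have $1\le\nu_0\le T/4$. A nonexpanding iteration lowers $\nu_k$ by one. An expanding iteration raises it by zero or one, and by exactly one if $\nu_k\le0$.

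Let $N^+$ count the expanding iterations with $\nu_k\ge0$, and let $N^-$ count the nonexpanding ones with $\nu_k\le0$. Tracking the positive part of $\nu_k$ shows that at most $\nu_0+N^+$ nonexpanding iterations have $\nu_k\ge1$. Tracking the negative part shows that at most $N^-$ expanding iterations have $\nu_k\le-1$. Therefore
$$T\le\nu_0+2N^++2N^-.$$

An iteration counted in $N^-$ with $E_k\le\tau$ is a fair rejection, by Lemma 4(a). An iteration counted in $N^+$ or $N^-$ with $E_k>\tau$ is counted in $F$ or $Q$. Hence at least $3T/8-F-Q\ge T/8$ iterations are expanding with $\Delta_k>\gamma\Delta^\circ$ and $E_k\le\tau$. By (3) and Lemma 1(a), each of them has
$$P_k\ge\frac{\kappa_{\rm fcd}\eta_2}2\min\Big\{\frac{\eta_2}{2KL},1\Big\}(\gamma a\epsilon)^2=:a'\epsilon^2.$$

Sum the acceptance inequality $\eta_1P_k\le D_k+Z_k-Y_k+\tau$ over the accepted iterations. Each error occurs at most twice, so
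$$\eta_1a'\epsilon^2T/8\le\Gamma+2\Xi+T\tau\le\Gamma+(2q+5)T\tau.$$
This contradicts (14) when $C_1$ is large.

For the second statement, charge each iteration counted in $Q$ to an evaluation in its model whose absolute error is $E_k$. Consider an evaluation with $|e_i|>\tau$, and put $w=1+|e_i|/\tau$. It is charged at most $M$ times while it is not the incumbent value. While it is the incumbent value, it is charged for at most one acceptance. By Lemma 4(b), the rejections charged to it have $\Delta^\circ/(2Kw^2)<\Delta_k\le\Delta^\circ$, and each rejection multiplies the radius by $\gamma$. Its total charge is therefore at most $M+2+\log_{1/\gamma}(2Kw^2)\le C|e_i|/\tau$.

Neither argument requires the incumbent value to be kept after a rejection. ∎

**Theorem 2.** Assume (14), and let $\pi$ be the probability that no $\theta_k$ with $k<T$ is $\epsilon$-stationary.

(a) For an i.i.d. oracle under Assumption 1, $\pi\le8W_T(\tau/2)+C\sigma/\tau$.

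(b) For a Type 2 oracle, $\pi\le(q+2)T\exp(c(\epsilon_f-\tau/4))$. For the exact oracle, $\pi=0$.

(c) Modify Algorithm 1 so that an incumbent value that has survived $M$ rejections is replaced by a new evaluation. For a Type 2 oracle under Assumption 1, if $\tau\ge C(\epsilon_f+1/c)$, then $\pi\le e^{-T}$.

*Proof.* (a) Only $T$ evaluations can serve as incumbent values: the initial one and the first $T-1$ trials. Fix one of them, condition on the history through it, and let $-z$ be its error.

Let $N$ count the fair iterations before $T$ during which it is the incumbent value. By (15), each is accepted with conditional probability at least $p=S(z-\tau/2)$. At most one is accepted, so $p\,\mathbb EN\le1$. The expected number rejected is at most $(1-p)\mathbb EN\le\min\{T,R(z-\tau/2)\}$.

Averaging over $z$ and summing over the $T$ evaluations gives $\mathbb EF\le TW_T(\tau/2)$. Also $\mathbb E\Xi\le(q+2)T\sigma$. Lemma 5 and Markov's inequality give the claim.

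(b) If every error is at most $\tau/4$ in absolute value, then $Q=0$, and $F=0$ by (15). Apply Lemma 5 and a union bound.

(c) A fair rejection requires $|Y_k|+|Z_k|>\tau/2$. Each error now takes part in at most $M+1$ rejected comparisons, so $F\le2(M+1)\Xi/\tau$. By Lemma 5, failure implies $\Xi>T\tau/C'$. Conditionally on the past, $\mathbb E\exp(c|e_i|/2)\le2\exp(c\epsilon_f/2)$. Hence
$$\pi\le\exp\Big((q+2)T\big(\log2+\tfrac12c\epsilon_f\big)-\frac{cT\tau}{2C'}\Big),$$
which is at most $e^{-T}$ for large $C$. ∎

To use part (a), we need $W_T$ to be small. Enlarging the critical tolerance by a constant factor achieves this for every law.

**Lemma 6.** If $h\ge\sigma$ and $W_n(h)\le1/2$, then for every integer $B\ge4$,
$$W_T(Bh)\le\frac7B+\frac T{2n}.$$

*Proof.* Let $I=\{z:R(z-h)<n\}$. This set is closed downward, and $\mathbb P(Z\notin I)\le1/(2n)$. So its complement contributes at most $T/(2n)$ to $W_T(Bh)$.

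For $y\in I$, monotonicity gives $S(y)R(y-h)\le W_n(h)\le1/2$. That is, $R(y-h)\le(1+R(y))/2$. Iterating this inequality yields
$$R(z-Bh)\le1+2^{1-B}R(z-h)\qquad(z\in I).$$
By (1), the event $\{Z\in I,\ Z>Bh/2\}$ therefore contributes at most $2/B+2^{-B}$. On $\{Z\le Bh/2\}$, (1) gives $R(Z-Bh)\le4/B$. Adding the three contributions proves the claim. ∎

## 5 Theoretical Results on the Noise Floor

### 5.1 Matching Bounds

**Theorem 3.** Suppose Assumption 1 holds, and let $\delta\in(0,1/2)$. There are constants $C$ and $\epsilon_0>0$ such that the following holds for every i.i.d. law and every $\epsilon\le\epsilon_0$.

(a) Suppose $\epsilon^2\ge C\,h_{C/\epsilon^2}$. Then $\tau=\epsilon^2/C_1^2$ is at least $\sigma$. With this tolerance, for every $f\in\mathcal F$, Algorithm 1 finds an $\epsilon$-stationary point within $C/\epsilon^2$ iterations with probability at least $1-\delta$. It also does so with the exact oracle. In particular, $\epsilon^*\le\epsilon$.

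(b) Suppose $\epsilon^2\le C^{-1}h_{1/(C\epsilon^2)}$. For every $\tau$ with $\sigma\le\tau\le C_2\epsilon^2$, with probability at least $1-\delta$ no iterate on $f_{2\epsilon}$ is $\epsilon$-stationary. No $\tau>C_2\epsilon^2$ attains $\epsilon$ for the exact oracle. In particular, $\epsilon^*\ge\epsilon$.

*Proof.* Below, $C'$ denotes constants independent of $C$.

(a) Choose $T\le C'/\epsilon^2$ satisfying (14). Put $n=C/\epsilon^2$, $h=2\epsilon^2/C$, and $B=\lfloor C/(4C_1^2)\rfloor$. Then $h>h_n\ge\sigma$ and $Bh\le\tau/2$. Lemma 6 gives
$$W_T(\tau/2)\le\frac7B+\frac{C'}{2C},$$
and $\sigma/\tau\le C_1^2/C$. For large $C$, parts (a) and (b) of Theorem 2 give the claim.

(b) Lemma 2 handles $\tau>C_2\epsilon^2$. For the remaining tolerances, apply Theorem 1(c) with $G=2\epsilon$ and $n=1/(C\epsilon^2)$, which is at least one for small $\epsilon_0$.

Since $\sigma\le\tau\le C_2\epsilon^2$, we have $\Delta^*\le C'\epsilon$, and the right side of (10) is at most $C'\epsilon^2$. So (10) holds for large $C$. With probability at least $1-\delta$,
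$$\sum_k\Delta_k\le C'\Big(\Delta_0+\frac1{C\epsilon}\Big)\le\frac\Gamma{2\epsilon}-\frac{2\epsilon}L,$$
provided $C$ is large and $\epsilon_0$ is then chosen small. Now use (13). ∎

**Corollary 2.** Suppose Assumption 1 holds. Scale a fixed i.i.d. law so that $\sigma\to0$. Then, with implied constants that may depend on the unscaled law:

(a) $\epsilon^*\asymp\sqrt\sigma$ if (2) holds, and $\epsilon^*/\sqrt\sigma\to\infty$ otherwise;

(b) $\epsilon^*\asymp\sqrt{\sigma\log\log(1/\sigma)}$ for Laplace noise;

(c) $\epsilon^*\asymp\sigma^{\omega/(2\omega+2)}$ for the power tails of Proposition 1(c).

*Proof.* We have $h_n=\sigma\hat h_n$, where $\hat h_n\ge1$ does not depend on $\sigma$. Take $\epsilon$ to be a constant multiple of the stated rate. By Proposition 1, for small $\sigma$, a large multiple satisfies the hypothesis of Theorem 3(a), and a small multiple satisfies that of Theorem 3(b). If (2) fails, then $\hat h_n\to\infty$, so Theorem 3(b) eventually applies to every fixed multiple of $\sqrt\sigma$. ∎

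The next theorem is the corrected form of [1, Theorem 6]. It does not use Assumption 1.

**Theorem 4.** For all sufficiently small $\epsilon_f\ge0$ and $1/c>0$,
$$\epsilon^*(\epsilon_f,c)\asymp\sqrt{\epsilon_f+\frac{\log c}c}.$$
The upper bound is achieved in $O(\epsilon^{-2})$ iterations. The lower bound uses only the exact oracle and symmetric i.i.d. noise.

*Proof.* For the upper bound, take $\tau=4\epsilon_f+8c^{-1}\log c$ and $\epsilon=C_1\sqrt\tau$. Then (14) holds with some $T=O(\epsilon^{-2})=O(c)$, and Theorem 2(b) gives $\pi=O(1/c)$.

For the lower bound, Lemma 2 shows that a tolerance attaining a small $\epsilon$ satisfies $2\epsilon_f\le\tau\le C_2\epsilon^2$. This gives the term $\sqrt{\epsilon_f}$.

For the other term, put $\bar e=(\log c)/(2c)$ and $p=1/(2\sqrt c)$. Let the error equal each of $\pm\bar e$ with probability $p$, and zero otherwise. This oracle is of Type 2, because $2p=\exp(-c\bar e)$. It has $\sigma=2p\bar e$. With $n=1/p$ and $0\le h<\bar e$,
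$$W_n(h)\ge p\,(1/p-1)>1/2,$$
so $h_n\ge\bar e$.

Take $\epsilon=t\sqrt{\bar e}$ and $G=2\epsilon$, where $t$ is a small constant. For large $c$ and every $\tau\le C_2\epsilon^2$, condition (10) holds in case (b) of Theorem 1. With probability at least $3/4$,
$$\sum_k\Delta_k=O(1+n\sqrt{\bar e})=O(\sqrt{\log c}).$$
The distance $\Gamma/G-G/L$ has order $\sqrt{c/\log c}$. By (13), $\epsilon$ is not attained. ∎

### 5.2 Other Radius Rules

One might try to prevent stalling by imposing a minimum radius. Under Laplace noise, however, acceptances become rare for every rule that keeps the steps bounded.

**Theorem 5.** Let the noise be centered Laplace with $\sigma=1/c$. Suppose $cu>1$, and let $\alpha\in(0,1)$ solve $1-\alpha=e^{-\alpha cu}$. Consider any process that starts from a copy $Y_0$ of $Z$ and replaces $Y_k$ by $Z_k$ exactly when $Z_k\ge b_k$, where $b_k\ge Y_k-u$ is $\mathcal G_k$-measurable. Then
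$$\mathbb EA_T\le\frac{2(T+1)^\alpha}{\alpha(1-\alpha)(cu-1)}.$$
If $b_k=Y_k-u$ for all $k$, then $\mathbb EA_T\asymp T^\alpha$, with constants depending on $cu$.

*Proof.* Rescale so that $c=1$. The function
$$\phi(y)=\frac{e^{\alpha y}/\alpha-y}{u-1}$$
is nondecreasing on $[0,\infty)$. For $b\ge0$, memorylessness and the equation for $\alpha$ give $\mathbb E[\phi(Z)\mid Z\ge b]=\phi(b+u)+1$.

Let $V(y)=\phi(\max\{y,u\})-\phi(u)$, which is nonnegative and nondecreasing. For $b\ge0$ we obtain $\mathbb E[V(Z)\mid Z\ge b]\ge V(b+u)+1$. For $b<0$ we have $V(b+u)=0$, and the conditional mean is at least $\frac12\mathbb E[V(Z)\mid Z\ge0]\ge\frac12$. Since $V(Y_k)\le V(b_k+u)$,
$$\mathbb E[V(Y_{k+1})-V(Y_k)\mid\mathcal G_k]\ge S(b_k)/2.$$
Summing over $k$ gives
$$\mathbb EA_T\le2\,\mathbb EV(Y_T)\le\frac{2\,\mathbb Ee^{\alpha Y_T}}{\alpha(u-1)}.$$
The value $Y_T$ is one of $T+1$ copies of $Z$, so $\mathbb P(Y_T>\log(T+1)+t)\le e^{-t}$ for $t\ge0$. Hence $\mathbb Ee^{\alpha Y_T}\le(T+1)^\alpha/(1-\alpha)$, which proves the upper bound.

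Now let $b_k=Y_k-u$. Given a stored value $y$, the next stored value is stochastically at most $(y-u)_++\mathrm{Exp}(1)$. This is Lindley's queueing recursion [12], and it preserves the exponential law of rate $\alpha$. Indeed, the image of that law has Laplace transform
$$\Big(\alpha+(1-\alpha)\frac\alpha{\alpha+s}\Big)\frac1{1+s}=\frac\alpha{\alpha+s}.$$
By induction, each successive stored value is stochastically at most $\mathrm{Exp}(\alpha)$.

A value $y$ is kept for $1/S(y-u)\le2e^{y_+}$ iterations on average. So each holding time, capped at $T$, has mean $O(T^{1-\alpha})$. If $A_T<j$, then the first $j$ capped holding times sum to at least $T$. Markov's inequality gives $\mathbb P(A_T<j)=O(jT^{-\alpha})$. Taking $j$ to be a small multiple of $T^\alpha$ proves the lower bound. ∎

To apply this, take the objective $f_{2\epsilon}$ and any radius rule with $\Delta_k\le\Delta_{\max}$. By (5), Theorem 5 applies with any $u\ge\tau+2\epsilon\Delta_{\max}$ such that $cu>1$. With all other quantities fixed, reaching an $\epsilon$-stationary point takes $\Omega(\Gamma)$ accepted steps. Success with probability $1/2$ therefore requires $\Omega(\Gamma^{1/\alpha})$ iterations.

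## 6 Discussion

When the incumbent value is stored, the attainable accuracy depends on the shape of the lower tail of the noise as well as on its size. Under bounded reuse, the critical tolerance $h_n$ captures this dependence up to constants. Theorem 2(c) shows that, for Type 2 noise, the extra loss disappears with one additional evaluation per $M$ consecutive rejections.

The lower bounds concern this class of methods and are not information-theoretic. They do not contradict the bounded-noise result [1, Theorem 5] or the experiments in [1]. The solver ANATRA used in those experiments can return to its best observed point, a move that our framework excludes. We have not optimized the constants or their dependence on $d$, and the iterated logarithm is an asymptotic effect.

Whether Theorem 3 holds without Assumption 1 for the particular point-selection rule of [1] remains open.
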